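# Persistent oscillation of the barrier multipliers for an $L^\infty$-functional with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider barrier methods for a maximum-norm tracking problem with an elliptic PDE and pointwise state constraints. The primal central path is known to converge, and its multipliers are known to be bounded. We show that boundedness cannot be improved to convergence, even for piecewise polynomial data. For each barrier order $q\ge2$ we construct such data on a rhombus for which, at all small Tikhonov parameters, the multipliers have no weak\* limit. They follow a non-constant periodic function of the logarithm of the barrier parameter. The oscillation is generated by the PDE, through the corner eddies of the clamped plate. It also occurs on a $C^5$ domain if the data may contain real powers. Finally, in dimensions $N\le3$ and for all $q\ge1$, we give $C^\infty$ data for which every element of an infinite-dimensional multiplier set is an accumulation point of the path.

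AMS MSC 2000: 90C51, 49M05, 35J40

**Keywords:** optimal control, $L^\infty$-functional, state constraints, dual central path, corner singularities

## 1 Introduction

This work concerns the dual side of barrier methods for optimal control with an $L^\infty$-functional. Following Grund and Rösch [9], such a functional is replaced by a scalar bound $d$ and two pointwise constraints. Prüfert and Schiela [13] attach barrier terms of order $q$ to these and to the given state constraints. Building on [14], they prove that controls and states converge like $\sqrt\mu$ as the barrier parameter $\mu$ tends to zero. They also bound the barrier gradients in the space of measures [13, Lemma 4.3], and interpret them as approximate Lagrange multipliers [13, Remark 5.1]. We ask whether these approximations converge.

For distributed control with separated state bounds alone they do, because the multiplier is unique. The variable $d$ changes this. If the target $y_d$ exceeds the upper bound $y_b$, then $d\ge\max(y_d-y_b)$, and equality occurs for instance in [13, Example 5.5]. A lower and an upper constraint then meet, and part of the multiplier mass can be placed anywhere on the set where they meet. The function space theory known to us, from [14] to the recent work [1], treats the multipliers by compactness and does not decide whether the barrier method selects one of them.

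In finite dimensions the answer depends on the data. The primal-dual path converges for semidefinite programs [10] and for convex programs with analytic data [7]. For merely smooth data or barriers, central paths may oscillate [6] or fail to converge [3]. In those examples the oscillations are built into the problem. One might therefore expect convergence for piecewise polynomial data, such as those of the experiments in [13].

Our main result, Theorem 5.4, shows that this is false. For every $q\ge2$ there are piecewise polynomial data on a rhombus such that, for all small Tikhonov parameters, a positive amount of multiplier mass moves back and forth between two points, periodically in $\ln\mu$. The rhombus, like the square used in the experiments of [13], is not of class $C^{1,1}$. The theorem therefore includes a second example on a $C^5$ domain. It meets all hypotheses of [13], but its data contain real powers.

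In neither example do the data oscillate. Where the two constraints meet, they clamp the optimal state like a plate. A clamped plate changes sign infinitely often near a sufficiently sharp corner, as is known from Moffatt's eddies [12] and from Coffman's work [4]. These sign changes have vanishing amplitude. Our construction makes the barrier amplify them to an effect of order one.

Section 2 fixes the notation and records what does converge. Section 3 introduces our family of problems and treats $C^\infty$ data for all $q\ge1$, including the logarithmic barrier. Section 4 collects the facts on corners, and Section 5 contains the main construction.

## 2 Problem setting

Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded domain with $C^{1,1}$-boundary, or one of the convex plane domains of Section 4. We use the operator
$$A=-\Delta+1\quad\text{on}\quad Y=\{y\in H^2(\Omega):\partial_{\mathbf n}y=0\text{ on }\partial\Omega\}.$$
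Then $A:Y\to L^2(\Omega)$ is an isomorphism [8], and $Y$ is continuously and densely embedded in $C(\overline\Omega)$. We eliminate the control by $u=Ay$. Norms without index are $L^2$-norms for functions and total variation norms for measures. The unit point mass at $x$ is written $[x]$.

Let $\kappa>0$ and $y_d,y_a,y_b\in C(\overline\Omega)$. Assume the Slater condition: some $\hat y\in Y$ satisfies $y_a<\hat y<y_b$ on $\overline\Omega$. The problem is to minimize
$$j(z)=d+\frac\kappa2\|Ay\|^2,\qquad z=(d,y)\in\mathbb R\times Y,$$
subject to the non-negativity of
$$g_1=d+y-y_d,\qquad g_2=y_b-y,\qquad g_3=d-y+y_d,\qquad g_4=y-y_a .$$
Its unique solution is denoted by $z^*=(d^*,y^*)$.

**The central path.** For $g>0$ let $\phi(g)=g^{1-q}/(q-1)$ if $q>1$, and $\phi(g)=-\ln g$ if $q=1$. Put $\phi(g)=+\infty$ for $g\le0$, and
$$F_\mu(z)=j(z)+\mu^q\sum_{i=1}^4\int_\Omega\phi(g_i(z))\,dx .$$
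We use the following facts from [13, Lemma 3.5 and Section 4]. Their proofs use the domain only through the properties of $A$ and $Y$ stated above.

The functional $F_\mu$ has a unique minimizer $z_\mu=(d_\mu,y_\mu)$. These minimizers are bounded for bounded $\mu$, and $z_\mu\to z^*$ in $\mathbb R\times Y$ as $\mu\to0$. There are measures
$$m_{i,\mu}=\mu^qg_i(z_\mu)^{-q}\,dx+m^s_{i,\mu},$$
with $m^s_{i,\mu}\ge0$ concentrated on $\{g_i(z_\mu)=0\}$, which are bounded as $\mu\to0$ and satisfy
$$\kappa(Ay_\mu,Av)=\langle m_{1,\mu}-m_{2,\mu}-m_{3,\mu}+m_{4,\mu},v\rangle\quad\forall v\in Y,\qquad \|m_{1,\mu}\|+\|m_{3,\mu}\|=1. \tag{1}$$
We call $m_\mu=(m_{1,\mu},\dots,m_{4,\mu})$ the *dual path*. The *multiplier set* $\Lambda$ consists of all quadruples of non-negative measures $m_i$, supported in the active sets $\{g_i(z^*)=0\}$, that satisfy (1) with $y^*$ in place of $y_\mu$.

**Proposition 2.1.** *Every weak\* accumulation point of $m_\mu$ as $\mu\to0$ lies in $\Lambda$, and $m_{1,\mu}-m_{2,\mu}-m_{3,\mu}+m_{4,\mu}$ converges weakly\*. If the four active sets are pairwise disjoint, then $m_\mu$ converges weakly\*.*

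*Proof.* On a compact set where $g_i(z^*)>0$, the measure $m_{i,\mu}$ has a density of size $O(\mu^q)$ for small $\mu$. Passing to the limit in (1) gives the first claim. Since $Y$ is dense in $C(\overline\Omega)$, the limit equation determines $m_1-m_2-m_3+m_4$. If the supports are disjoint, it determines each $m_i$. □

## 3 Targets that violate the state constraint

All our examples have the form
$$y_b=c+h,\qquad y_d=D+c-h,\qquad y_a=-D. \tag{2}$$
Here $c$ and $h\ge0$ are continuous, $K=\{h=0\}$ is not empty, and $D>\|c\|_\infty+2\|h\|_\infty$ is a constant. A constant function is a Slater point. The target violates the upper bound by at most $D$, with equality exactly on $K$.

**Lemma 3.1.** *Let $w\in Y$ and $f=w-c$ satisfy $|f|\le h/2$. Suppose that $(Aw,Av)=\langle\lambda,v\rangle$ for all $v\in Y$, with a measure $\lambda=\lambda^+-\lambda^-$ on $K$, and that $\sigma:=1-\kappa\|\lambda^+\|>0$. Then $z^*=(D,w)$ and*
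$$\Lambda=\{(\kappa\lambda^++\nu,\ \kappa\lambda^-+\nu,\ 0,\ 0):\ \nu\ge0,\ \operatorname{supp}\nu\subset K,\ \|\nu\|=\sigma\}.$$

*Proof.* At $(D,w)$ we have $g_1=h+f$ and $g_2=h-f$. Both are non-negative and vanish exactly on $K$, while $g_3,g_4>0$. The listed quadruples are therefore exactly the solutions of the optimality system at this point. By convexity the point is optimal. □

**Smooth data.** For the rest of this section let $\partial\Omega$ be of class $C^{1,1}$ and let $c=w=0$. Then $\Lambda$ consists of all $(\nu,\nu,0,0)$ with $\nu$ a probability measure on $K$. For $\delta>0$ let $\nu_\delta$ be the probability measure with density proportional to $(\delta+h)^{-q}$.

**Lemma 3.2.** *Let $q\ge1$, and assume $|\{h\le\epsilon\}|\ge c_0\epsilon^{1/4}$ for some $c_0>0$ and all small $\epsilon>0$. Write $d_\mu=D+2\delta_\mu$. Then $\delta_\mu>0$ for small $\mu$, and $\|m_{1,\mu}-\nu_{\delta_\mu}\|\to0$.*

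*Proof.* We drop the index $\mu$ and write $y=e-\delta$. Then $g_1=\delta+h+e$ and $g_2=\delta+h-e$, so $\delta\ge0$. The function $\bar m=\mu^q(\delta+h)^{-q}$ lies between the densities $m_1^a$ and $m_2^a$ of $m_1$ and $m_2$. Hence $\int\bar m\le C$. By the assumption on $h$, this forces $\delta>0$ and
$$\mu^q\le C\delta^{q-1/4}\le C\delta^{3/4}.$$

We test (1) with $v=e$. Since $\|m_3\|+\|m_4\|\le C\mu^q$, we obtain
$$\kappa\|Ae\|^2+\langle m_2-m_1,e\rangle\le C\delta^{3/4}\|Ae\|.$$
The function $m_2^a-m_1^a$ has the sign of $e$. Moreover $e\le-\delta$ where $g_1=0$, and $e>0$ where $g_2=0$. Thus
$$\int|m_1^a-m_2^a|\,|e|\,dx+\delta\|m_1^s\|\le\langle m_2-m_1,e\rangle\le C\delta^{3/2}.$$
Where $|e|\le\delta^{1/4}(\delta+h)$ we have $|m_1^a-\bar m|\le C\delta^{1/4}\bar m$. Elsewhere $|e|\ge\delta^{5/4}$, so that $|m_1^a-\bar m|\le\delta^{-5/4}|m_1^a-m_2^a|\,|e|$. Together these bounds give $\|m_1-\bar m\,dx\|\le C\delta^{1/4}$. The claim follows from $\|m_1\|\to1$. □

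The measures $\nu_\delta$ resemble Gibbs measures at low temperature. The nested wells in the next proof follow an idea used to show that those need not converge, cf. [5].

**Theorem 3.3.** (Every multiplier is an accumulation point) *Let $K\subset\Omega$ be a non-empty compact set of Lebesgue measure zero. There is $h\in C^\infty(\overline\Omega)$, $h\ge0$, with zero set $K$ and the following property. For the data (2) with $c=0$, for all $q\ge1$ and all $\kappa>0$, the set of weak\* accumulation points of the dual path is all of $\Lambda$.*

*Proof.* Choose finitely supported probability measures $\pi_j$ on $K$ that accumulate at every probability measure on $K$. We construct decreasing compact neighborhoods $U_j\subset\Omega$ of $K$, within distance $1/j$ of $K$. Take small disjoint balls around the atoms of $\pi_j$, with volumes proportional to the weights. Add a neighborhood of $K$ whose volume is at most $1/j$ times that of the balls. If $\bar\pi_j$ is the uniform distribution on $U_j$, then $\bar\pi_j-\pi_j\to0$ weakly\*.

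Let $\psi_j\in C^\infty(\overline\Omega)$, $0\le\psi_j\le1$, have zero set $U_j$. We put $h=\sum_jt_j\psi_j$, with $t_1=1$ and further coefficients chosen inductively. Given $t_j$, dominated convergence provides $s_j\in(0,1/j)$ with
$$\int_{\Omega\setminus U_j}\frac{s_j}{s_j+t_j\psi_j}\,dx\le\frac{|U_j|}j .$$
Then take $0<t_{j+1}\le\min\{t_j/2,\,s_j/j\}$ with $t_{j+1}\|\psi_{j+1}\|_{C^{j+1}}\le2^{-j}$.

The function $h$ is smooth and has zero set $K$. On $U_j$ it satisfies $h\le2s_j/j$, and outside it satisfies $h\ge t_j\psi_j$. Hence $\|\nu_{s_j}-\bar\pi_j\|\to0$ for every $q\ge1$.

All derivatives of $h$ vanish on $K$, so Lemma 3.2 applies. The map $\mu\mapsto\delta_\mu$ is continuous for $\mu>0$, because weak limits of minimizers are minimizers and these are unique. So for large $j$ we have $\delta_{\mu_j}=s_j$ with some $\mu_j\to0$, and $m_{1,\mu_j}-\pi_j\to0$ weakly\*. Proposition 2.1 identifies the limits of the other components. □

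If instead $|K|>0$, Lemma 3.2 shows that $m_{1,\mu}$ converges to the uniform distribution on $K$. The null set assumption is thus needed in this family.

## 4 The clamped plate near a corner

In Theorem 3.3 the oscillation comes from $h$. We now prepare an example in which it comes from the PDE. For $0<\omega<\pi$ let
$$\mathcal Z_\omega=\{z\in\mathbb C:\ \operatorname{Re}z>0,\ z\ne1,\ \sin^2(z\omega)=z^2\sin^2\omega\}.$$
The next lemma is classical [2, 12]. We include a short proof.

**Lemma 4.1.** *All $z\in\mathcal Z_\omega$ satisfy $\operatorname{Re}z>\pi/\omega$. For $\pi/2\le\omega\le3\pi/4$, the elements of least real part are two simple roots $p-1\pm i\alpha$ with $\alpha>0$. We have $3<p<4$ for $\omega=\pi/2$, and $p=3$ for some $\omega_*\in(\pi/2,3\pi/4)$.*

*Proof.* With $\zeta=z\omega=\xi+i\eta$ and $k_0=\sin\omega/\omega$, the equation reads $\sin\zeta=\pm k_0\zeta$. Its only real root in $(0,\pi]$ is $\omega$. If $\omega\le3\pi/4$, then $k_0>1/4>|\sin\xi|/\xi$ for $\xi\ge\pi$, so there is no other positive real root.

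A non-real root satisfies
$$\sin\xi\cosh\eta=\pm k_0\xi,\qquad\cos\xi\sinh\eta=\pm k_0\eta .$$
Thus $\tan\xi/\xi=\tanh\eta/\eta\in(0,1)$. This implies $\xi>\pi$, and it shows that $\xi$ determines $|\eta|$. The root is simple, since $\cos\zeta=\pm k_0$ has only real solutions.

Let $\omega\le3\pi/4$, and define $\xi(\eta)\in(\pi,3\pi/2)$ by $\cos\xi=-k_0\eta/\sinh\eta$. The quantity $|\sin\xi|\cosh\eta/\xi$ is below $k_0$ for small $\eta>0$ and tends to infinity with $\eta$. So there is a root with $\pi<\xi<3\pi/2$. The roots in this strip form a bounded set. Hence the least real part is attained, and it is continuous in $\omega$ by Hurwitz's theorem. Finally, $\pi/\omega<p-1<3\pi/(2\omega)$ gives $3<p<4$ at $\pi/2$ and $p<3$ at $3\pi/4$. □

Numerically, $p\approx3.74$ for the right angle, and $\omega_*\approx126.3^\circ$.

**Corner expansions.** We use Kondrat'ev's theorem [11] in the following form, cf. [2]. Let $(r,\varphi)$ be polar coordinates in a sector of opening $\omega<\pi$. Let $v$ be of class $H^2$ near the vertex, with $v=0$ and $\nabla v=0$ on the sides. Suppose that $r^{3-\beta}\Delta^2v\in L^2$, where $2<\beta<4$ and $\beta\ne1+\operatorname{Re}z$ for all $z\in\mathcal Z_\omega$. Then, near the vertex, $v$ is a linear combination of the singular functions belonging to the $z\in\mathcal Z_\omega$ with $1+\operatorname{Re}z<\beta$, plus a remainder $v_R$ with
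$$r^{i-1-\beta}D^iv_R\in L^2,\qquad0\le i\le4. \tag{3}$$
The coefficients and the norms in (3) are bounded by $C(\|v\|_{H^2}+\|r^{3-\beta}\Delta^2v\|)$, taken over a larger neighborhood. Sobolev's inequality on dyadic annuli then gives $|D^2v_R|\le Cr^{\beta-2}$.

The singular function of a simple non-real root is $r^{1+z}E_z(\varphi)$, where $E_z=E_1(\omega)E_2-E_2(\omega)E_1$ and
$$E_1=\sin z\varphi\,\sin\varphi,\qquad E_2=\sin z\varphi\,\cos\varphi-z\cos z\varphi\,\sin\varphi .$$
Using $\sin z\omega=\pm z\sin\omega$, we find
$$E_z''(0)=-2zE_2(\omega)=-2z^2\sin\omega\,(\pm\cos\omega-\cos z\omega)\ne0, \tag{4}$$
because $z\omega$ is not real.

**The domains.** We write $x=(s,n)$ and let $Q$ be one of the following convex domains.

- **(R)** A rhombus with a corner of angle $\omega=\omega_*$ at the origin. Here $p=3$.
- **(S)** The part in $\{s>0,\ n>0\}$ of the $C^5$ domain
$$\Omega_0=\{(|s|-1)_+^6+(|n|-1)_+^6<1\}.$$
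Here $\omega=\pi/2$ and $3<p<4$.

In both cases $Q\subset\{n>0\}$, and $Q$ coincides with the sector $0<\varphi<\omega$ near the origin. All corners are straight. Let $\Gamma=\partial Q$, $\Gamma_1=\Gamma\cap\{n=0\}$ and $R=\max\{|s|,n\}$. For $x\in Q$ define the Green's function $G_x\in H_0^2(Q)$ by $(AG_x,Av)=v(x)$ for all $v\in H_0^2(Q)$.

**Lemma 4.2.** *There is $\hat x\in Q$ such that $G=G_{\hat x}$ has the following properties.*

(i) *$G$ is Lipschitz continuous, and smooth in $Q\setminus\{\hat x\}$. We have $(AG,Av)=\langle\lambda_G,v\rangle$ for all $v\in Y$, where $\lambda_G$ is the sum of $[\hat x]$ and a measure with an integrable density on $\Gamma$.*

(ii) *$|G|\le Cn^2R^{p-2}$ in $Q$.*

(iii) *There are $C_0>0$ and $t_0\in\mathbb R$ such that, as $s\to0^+$ and $n/s\to0$,*
$$G(s,n)=n^2s^{p-2}\big(C_0\cos(\alpha\ln s+t_0)+o(1)\big).$$

*Proof.* Let $v\in H_0^2(Q)$ be such that $A^2v$ is bounded near $\Gamma$. Then $\Delta^2v=A^2v+2\Delta v-v$ is in $L^2$ near $\Gamma$, and $v$ is of class $H^4$ up to the smooth parts of $\Gamma$. At each corner we apply Kondrat'ev's theorem with $\beta$ slightly larger than $2$. By Lemma 4.1 no singular function occurs. So near $\Gamma$ the function $D^2v$ is bounded, and $v\in W^{4,t}$ for some $t>1$.

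Consequently $\Delta^2v$ is bounded near $\Gamma$. At the origin we may therefore apply the theorem again, with $\beta\in(p,4)$ close to $p$. With $z=p-1+i\alpha$ this gives
$$v=\operatorname{Re}\big(\ell(v)\,r^{1+z}E_z(\varphi)\big)+v_R,\qquad|D^2v_R|\le Cr^{\beta-2}. \tag{5}$$
By the two steps together, the coefficient $\ell(v)\in\mathbb C$ is bounded by a multiple of $\|v\|_{H^2}$ plus the $L^2$-norm of $r^{3-\beta}A^2v$ near the origin.

We apply this to $G_x$. At its pole $AG_x$ has only a logarithmic singularity, so $G_x$ is of class $C^1$ there. Near $\Gamma$ we have $AG_x\in W^{2,t}$. Green's formula now gives (i), with the density $\partial_{\mathbf n}(AG_x)$. By (5), $|D^2G_x|\le Cr^{p-2}$ near $\Gamma$. Taylor's formula at the nearest boundary point gives (ii), since $\operatorname{dist}((s,n),\Gamma)\le n$. Property (iii) follows from (4) and (5), provided that $\ell(G_x)\neq0$.

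To find such an $x$, let $v_0$ be $\operatorname{Re}(r^{1+z}E_z)$ times a radial cut-off function. Then $\ell(v_0)=1$ and $A^2v_0$ is bounded. Approximate $A^2v_0$ in $L^2(Q,r^{6-2\beta}dx)$ by $g\in C_c^\infty(Q)$. For a good approximation, $v=\int g(x)G_x\,dx$ satisfies $\ell(v)\ne0$. The bound on $\ell$ also gives $\ell(v)=\int g(x)\ell(G_x)\,dx$. Hence $\ell(G_{\hat x})\ne0$ for some $\hat x$. □

## 5 A periodic dual path

Fix $q\ge2$. We work on $\Omega=Q$ until the proof of Theorem 5.4.

The idea is to let two places compete for the free mass $\nu$ of Lemma 3.1. One is an interior point $\bar x$. The other is a thin layer along $\Gamma_1$, which shrinks to the corner as $\mu\to0$. The layer is so thin that the barrier can shift the state in it, but cannot change its curvature in the normal direction. That curvature oscillates by Lemma 4.2 (iii).

### 5.1 The data

Let $w=\varepsilon G$ and $\lambda=\varepsilon\lambda_G$, with $\varepsilon>0$ so small that $|w|\le\frac14n^2R^{p-2}$. Put
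$$b(t)=\varepsilon C_0\cos(\alpha t+t_0),\qquad\text{so that}\quad0<\max|b|\le\tfrac14 .$$
Let $l\ge5$ be an integer. It is fixed in Lemma 5.1 and depends only on $q$, $p$ and $b$. Define
$$k=l+1-\frac p2,\qquad\theta=\frac{l+3-p}{2k},\qquad B=\frac{4k}{4-p}.$$
Since $3\le p<4$, we have
$$k>4,\qquad l+3-2p>0,\qquad\theta=\frac12+\frac1B<\frac2p<1. \tag{6}$$
The inequality $\theta<2/p$ is equivalent to $l>p-1$.

Choose $\bar x\in Q\setminus\{\hat x\}$. Let $L$ be a piecewise polynomial Lipschitz function comparable to $\operatorname{dist}(\cdot,\Gamma\setminus\Gamma_1)$. In case (R) take the least distance to the lines through the other three sides. In case (S) take $\min\{s,\ 1-(s-1)_+^6-(n-1)_+^6\}$. With $H(X)=X_1^2+|X_2|^B$ we set
$$h=\min\big\{n^2R^{p-2}+nR^l,\ \ MH(x-\bar x),\ \ M|x-\hat x|_\infty,\ \ ML\big\}. \tag{7}$$
Its zero set is $K=\Gamma\cup\{\bar x,\hat x\}$. The constant $M$ is chosen below.

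Let $\bar w$ be the Taylor polynomial of $w$ at $\bar x$ of degree $\lceil B\rceil$, and set
$$c=\bar\zeta\,\bar w+\hat\zeta\,w(\hat x).$$
Here $\bar\zeta$ and $\hat\zeta$ are piecewise linear cut-off functions, equal to one near $\bar x$ and $\hat x$. Their supports are disjoint, lie in $Q$, and are so small that $f=w-c$ satisfies $|f|\le\frac12n^2R^{p-2}$.

The function $f$ is Lipschitz, vanishes on $\Gamma$ and at $\hat x$, and is $o(H(x-\bar x))$ at $\bar x$. We can therefore choose $M$ so large that $|f|\le h/2$. The data are now given by (2). For $\kappa<1/\|\lambda^+\|$, which we assume from now on, Lemma 3.1 applies.

The data are Lipschitz continuous. In case (R) we have $p=3$ and $B=4l-2$, so they are piecewise polynomial.

For small $r_0>0$ and a small disc $\mathcal B$ around $\bar x$, formula (7) gives
$$h=n^2s^{p-2}+ns^l,\ \ c=0\quad\text{on }T=\{0<n<s<r_0\},\qquad h=MH(x-\bar x)\quad\text{on }\mathcal B .$$
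We take $T$ and $\mathcal B$ disjoint, with $\overline{\mathcal B}\cap K=\{\bar x\}$. Near the origin and outside $T$ we have $R=n$, so the first entry of (7) is at least $n^p$. The remaining parts of $\{h\le\epsilon\}$ outside $T\cup\mathcal B$ have area $O(\epsilon)$. Hence
$$|\{h\le\epsilon\}\setminus(T\cup\mathcal B)|\le C\epsilon^{2/p}\qquad\text{for all }\epsilon>0. \tag{8}$$

### 5.2 The limit problem

Let $\gamma=q-1-\theta>0$. For $\delta>0$ and $t\in\mathbb R$ define
$$W(\delta)=2\int_{\mathbb R^2}\phi(\delta+MH(X))\,dX,\qquad Z_t(\delta)=\int_0^\infty\min_{|a|<\delta}I_t(\delta,a,S)\,dS,$$
where
$$I_t(\delta,a,S)=\sum_\pm\int_0^\infty\phi\Big(\delta\pm a+\big(1\pm b(t+\ln S)\big)V^2S^{p-2}+VS^l\Big)\,dV .$$
These will be the barrier costs at $\bar x$ and in the layer. The variable $a$ is the shift of the state, and $t$ is the phase. By scaling,
$$W(\delta)=C_1\delta^{-\gamma},\qquad Z_t(\delta)=\delta^{-\gamma}P\Big(t+\frac{\ln\delta}{2k}\Big), \tag{9}$$
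where $0<C_1<\infty$, and $P(t)=Z_t(1)$ has period $2\pi/\alpha$.

**Lemma 5.1.** *The function $Z_t$ is finite, convex and continuously differentiable. For sufficiently large $l$, the unique minimizer $\delta_*(t)$ of*
$$\Phi_t(\delta)=2\sigma\delta+Z_t(\delta)+W(\delta)$$
*is a continuous, periodic and non-constant function of $t$, for every $\sigma>0$.*

*Proof.* Rescaling $V$ by $S^{1-p/2}$ gives
$$P(t)=\int_0^\infty S^{1-p/2}\,\psi\big(b(t+\ln S),S^k\big)\,dS,$$
where
$$\psi(b,\xi)=\min_{|a|<1}\sum_\pm\int_0^\infty\phi\big(1\pm a+(1\pm b)V^2+\xi V\big)\,dV .$$
We take $a=0$ and use $\phi(g)\le1/g$ for $g\ge1$. This yields
$$\psi(b,\xi)\le C\int_0^\infty\frac{dV}{1+V^2+\xi V}\le C\min\{1,\xi^{-1/2}\}. \tag{10}$$
Thus the integrand of $P$ is at most $CS^{1-p/2}\min\{1,S^{-2}\}$, uniformly in $l$. This bound is integrable because $3\le p<4$.

The function $I_t$ is smooth and convex in $(\delta,a)$, with $\partial_a^2I_t>0$. It tends to infinity as $|a|\to\delta$, because $q\ge2$. Its minimizer $a_*(\delta,S)$ is therefore smooth, and the minimal value is smooth and convex in $\delta$. By monotone convergence of difference quotients, $Z_t$ is convex and of class $C^1$. By (9), $P$ is of class $C^1$.

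Next we show that $P$ is not constant for large $l$. As $l\to\infty$, dominated convergence gives
$$P(t)\to P_\infty(t)=\int_0^1S^{1-p/2}\,\psi\big(b(t+\ln S),0\big)\,dS .$$
The limit satisfies $P_\infty'+(2-\frac p2)P_\infty=\psi(b(t),0)$. By scaling and the inequality of arithmetic and geometric means,
$$\psi(b,0)=C_2\min_{|a|<1}\sum_\pm(1\pm a)^{3/2-q}(1\pm b)^{-1/2}\ge2C_2(1-b^2)^{-1/4},$$
while $\psi(0,0)=2C_2>0$. Since $b(t)$ takes both zero and non-zero values, $P_\infty$ is not constant. Hence $P$ is not constant for large $l$.

The function $\Phi_t$ is strictly convex and tends to infinity at $0$ and at $\infty$. So $\delta_*$ is well defined, continuous and periodic. If it were a constant $\delta_0$, the equation $\Phi_t'(\delta_0)=0$ and (9) would show that $P'/(2k)-\gamma P$ is constant. The only periodic solutions of this differential equation are constants, which is a contradiction. □

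We fix such an $l$.

### 5.3 Asymptotics of the central path

Define the scales
$$\tau=\mu^{q/(q-\theta)},\qquad\rho=\tau^{1/(2k)},\qquad\eta=\rho^{\,l+2-p}.$$
The layer has length $\rho$ and width $\eta$. We have
$$\eta^2\rho^{p-2}=\eta\rho^l=\tau,\qquad\eta\rho=\tau^\theta,\qquad\eta/\rho\to0 .$$

We shall read off the multipliers from perturbed optimal values. For $\chi\in Y$, let $F_\mu^\chi$ be $F_\mu$ with $y_b$ replaced by $y_b+2\tau\chi$. We substitute
$$d=D+2\tau\delta,\qquad y=w+\tau(e-\delta+\chi),\qquad(\delta,e)\in\mathbb R\times Y .$$
The first two constraint functions become $h\pm f+\tau(\delta+\chi\pm e)$. Therefore $\mathcal F_\mu^\chi:=(F_\mu^\chi-j(z^*))/\tau$ equals
$$\begin{aligned}\mathcal F^\chi_\mu(\delta,e)={}&2\delta+\kappa\langle\lambda,e-\delta+\chi\rangle+\frac{\kappa\tau}2\|A(e-\delta+\chi)\|^2\\&+\tau^{-\theta}\int_Q\sum_\pm\phi\Big(\frac{h\pm f}\tau+\delta+\chi\pm e\Big)dx+\tau^\gamma\int_Q\big(\phi(g_3)+\phi(g_4)\big)dx .\end{aligned} \tag{11}$$

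In the next two lemmas, $\mu\to0$ along a sequence for which $\ln\rho\to t$ modulo $2\pi/\alpha$. We use two changes of variables, each with Jacobian $\tau^\theta$. On $\mathcal B$ we put $x=\bar x+(\tau^{1/2}X_1,\tau^{1/B}X_2)$, and on $T$ we put $x=(\rho S,\eta V)$. The rescaled sets exhaust the plane and the positive quadrant. By the choice of $c$ and by Lemma 4.2 (iii), we have the pointwise limits
$$\frac{h\pm f}\tau\to MH(X),\qquad\text{respectively}\qquad\frac{h\pm f}\tau\to\big(1\pm b(t+\ln S)\big)V^2S^{p-2}+VS^l . \tag{12}$$

**Lemma 5.2.** *If $\delta+\chi>0$ on $\overline Q$, then*
$$\limsup\,\inf\mathcal F_\mu^\chi\le2\sigma\delta-2\kappa\langle\lambda^-,\chi\rangle+Z_t(\delta+\chi(0))+W(\delta+\chi(\bar x)).$$

*Proof.* Let $\epsilon>0$. There is $e_0\in Y$ that vanishes near $0$ and near $\bar x$ and satisfies
$$|e_0|<\delta+\chi\ \text{ on }\overline Q,\qquad\langle\lambda,e_0\rangle\le-\langle|\lambda|,\delta+\chi\rangle+\epsilon .$$
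Indeed, by density there is an element of $Y$ that satisfies both inequalities with $\epsilon/2$. We multiply it by radial cut-off functions around $0$ and $\bar x$. This preserves the boundary condition, and $\lambda$ has no atom at these points.

Put $\delta'=\delta+\chi(0)$ and $a=\zeta_0\,a_*(\delta',\cdot)$, where $\zeta_0\in C_c^\infty(0,\infty)$ and $0\le\zeta_0\le1$. By convexity $I_t(\delta',a(S),S)\le I_t(\delta',0,S)$, and the right-hand side is integrable by (10). So $\zeta_0$ can be chosen such that
$$\int_0^\infty I_t(\delta',a(S),S)\,dS\le Z_t(\delta')+\epsilon .$$
Let $\zeta$ be a smooth cut-off function that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Set $e_\rho=a(s/\rho)\zeta(n/s)$ on $T$, and extend it by zero. For small $\rho$ we have $e_\rho\in Y$. We insert $e=e_0+e_\rho$ into (11).

Since $\langle\lambda,e_\rho\rangle\to0$, the upper limit of the first two terms is at most $2\sigma\delta-2\kappa\langle\lambda^-,\chi\rangle+\kappa\epsilon$. The third term is $O(\tau\rho^{-2})$ and tends to zero. The last term tends to zero as well, because $g_3$ and $g_4$ stay bounded away from zero.

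In the fourth term, the arguments of $\phi$ are at least $c_0+h/(2\tau)$, with $c_0>0$ independent of $\mu$. So the integrand is at most $C(1+h/\tau)^{-1}$. By (8) and (6), the set $Q\setminus(T\cup\mathcal B)$ contributes $O(\tau^{2/p-\theta})\to0$. In the rescaled variables on $\mathcal B$ and $T$ the majorant is integrable, by $\theta<1$ and by (10). By (12) and dominated convergence, these two sets contribute $W(\delta+\chi(\bar x))$ and $\int_0^\infty I_t(\delta',a(S),S)\,dS$ in the limit. Now let $\epsilon\to0$. □

**Lemma 5.3.** *Let $(\delta_\mu,e_\mu)$ minimize $\mathcal F_\mu^0$. Then $\delta_\mu\to\delta_*(t)$ and $\min\mathcal F_\mu^0\to\Phi_t(\delta_*(t))$.*

*Proof.* Feasibility gives $|e_\mu|\le\delta_\mu$ on $K$. Hence the first two terms of (11) sum to at least $2\sigma\delta_\mu$. All other terms are non-negative. By Lemma 5.2, $\delta_\mu$ is bounded and
$$\|D^2e_\mu\|^2\le C/\tau . \tag{13}$$
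Consider a subsequence with $\delta_\mu\to\delta\ge0$.

On $\mathcal B$, convexity bounds the integrand of the fourth term from below by $2\phi(h/\tau+\delta_\mu)$. By Fatou's lemma, the lower limit of this contribution is at least $W(\delta)$, where $W(0)=\infty$. In particular $\delta>0$.

On $T$ we show that $e_\mu$ is almost constant across the layer. For almost every $s$, the function $e_\mu(s,\cdot)$ is of class $H^2$ and $\partial_ne_\mu(s,0)=0$. Taylor's formula gives
$$|e_\mu(\rho S,\eta V)-e_\mu(\rho S,0)|\le V^{3/2}\epsilon_\mu(S),\qquad\epsilon_\mu(S):=\eta^{3/2}\|\partial_n^2e_\mu(\rho S,\cdot)\|_{L^2(0,\rho S)} .$$
By (13) and (6),
$$\int_0^{r_0/\rho}\epsilon_\mu^2\,dS\le\frac{C\eta^3}{\rho\tau}=C\rho^{\,l+3-2p}\to0 .$$
After passing to a further subsequence, $\epsilon_\mu(S)\to0$ for almost every $S$.

Fix such an $S$. The numbers $e_\mu(\rho S,0)$ lie in $[-\delta_\mu,\delta_\mu]$. Along any subsequence on which they converge to some $a$, we have $e_\mu(\rho S,\eta V)\to a$ for every $V$. By (12) and Fatou's lemma, the lower limit of the integral over $V$ along that subsequence is at least $I_t(\delta,a,S)$, which is infinite if $|a|=\delta$. The lower limit along the whole sequence is therefore at least $\min_aI_t(\delta,a,S)$. Fatou's lemma in $S$ now shows that $T$ contributes at least $Z_t(\delta)$.

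Altogether $\liminf\min\mathcal F_\mu^0\ge\Phi_t(\delta)$. Lemma 5.2 gives $\limsup\min\mathcal F_\mu^0\le\Phi_t(\delta_*(t))$. Since the minimizer of $\Phi_t$ is unique, $\delta=\delta_*(t)$, and both claims follow. □

**Theorem 5.4.** (Periodic dual path) *Let $q\ge2$, and let $\Omega$ be the rhombus (R) or the $C^5$ domain $\Omega_0$. There are Lipschitz functions $y_d,y_b$ and a constant $y_a$ that satisfy the Slater condition, a disc $\mathcal B\subset\Omega$, and numbers $\kappa_0>0$ and $\theta\in(\frac12,1)$ with the following properties.*

*For each $\kappa\in(0,\kappa_0)$, the central path is strictly feasible everywhere in $\overline\Omega$. Moreover, there are continuous, positive, non-constant periodic functions $\Pi_1,\Pi_2$ such that, as $\mu\to0$,*
$$\int_{\mathcal B}\frac{\mu^q}{g_i(z_\mu)^q}\,dx=\Pi_1(\ln\mu)+o(1)\qquad(i=1,2),$$
$$d_\mu-d^*=\mu^{q/(q-\theta)}\big(\Pi_2(\ln\mu)+o(1)\big).$$
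*Neither $m_{1,\mu}$ nor $m_{2,\mu}$ has a weak\* limit.*

*On the rhombus the data are piecewise polynomial. On $\Omega_0$ they are formed from polynomials by finitely many sums, products, maxima, minima and real powers.*

*Proof.* We begin with strict feasibility. By (1), $Ay_\mu$ solves a plane Neumann problem with measure data, so it lies in $L^t$ for every $t<\infty$. On convex polygons and on $C^{1,1}$ domains this gives $y_\mu\in W^{2,t}$ for some $t>2$ [8]. Each $g_i(z_\mu)$ is therefore Lipschitz. Its power $g_i(z_\mu)^{-q}$ is integrable and $q\ge2$, so it has no zero. In particular the measures $m_{i,\mu}^s$ vanish.

Next we determine the dual path on $Q$. Let $g_i^\chi$ be the constraint functions of $F_\mu^\chi$. For every $z$ with $F_\mu^\chi(z)<\infty$, convexity and (1) give
$$j(z)\ge j(z_\mu)+\sum_i\langle m_{i,\mu},g_i(z)-g_i(z_\mu)\rangle,$$
$$\mu^q\int_Q\phi(g_i^\chi(z))\,dx\ge\mu^q\int_Q\phi(g_i(z_\mu))\,dx-\langle m_{i,\mu},g_i^\chi(z)-g_i(z_\mu)\rangle .$$
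Adding these inequalities, we obtain
$$2\langle m_{2,\mu},\chi\rangle\ge\min\mathcal F_\mu^0-\inf\mathcal F_\mu^\chi .$$
Let $\ln\rho\to t$ modulo $2\pi/\alpha$, and write $\delta_*=\delta_*(t)$. For $\|\chi\|_\infty<\delta_*$, Lemmas 5.2 and 5.3 yield
$$\liminf2\langle m_{2,\mu},\chi\rangle\ge2\kappa\langle\lambda^-,\chi\rangle-\big(Z_t(\delta_*+\chi(0))-Z_t(\delta_*)\big)-\big(W(\delta_*+\chi(\bar x))-W(\delta_*)\big).$$
For arbitrary $\chi\in Y$ we apply this to $\pm\epsilon\chi$, divide by $\epsilon$ and let $\epsilon\to0$. Since $Y$ is dense and the multipliers are bounded, it follows that
$$m_{2,\mu}\overset*\rightharpoonup\kappa\lambda^--\tfrac12Z_t'(\delta_*)\,[0]-\tfrac12W'(\delta_*)\,[\bar x].$$
Define
$$\Pi(t)=-\tfrac12W'(\delta_*(t))=\tfrac12\gamma C_1\,\delta_*(t)^{-\gamma-1}.$$
By Lemma 5.1, $\Pi$ is continuous, positive, periodic and non-constant. The equation $\Phi_t'(\delta_*)=0$ gives $-\frac12Z_t'(\delta_*)=\sigma-\Pi(t)$.

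Every sequence $\mu\to0$ has a subsequence along which $\ln\rho$ converges modulo $2\pi/\alpha$. Thus, as $\mu\to0$ without restriction,
$$m_{2,\mu}-\Big(\kappa\lambda^-+\big(\sigma-\Pi(\ln\rho)\big)[0]+\Pi(\ln\rho)\,[\bar x]\Big)\overset*\rightharpoonup0 . \tag{14}$$
By Proposition 2.1 and Lemma 3.1, the same holds for $m_{1,\mu}$ with $\lambda^+$ in place of $\lambda^-$. Likewise, Lemma 5.3 gives
$$d_\mu-d^*=2\tau\big(\delta_*(\ln\rho)+o(1)\big).$$
Now $\ln\rho$ is a positive multiple of $\ln\mu$, and $\overline{\mathcal B}$ meets $K$ only in $\bar x$. This proves the theorem for the rhombus, with $\kappa_0=1/\|\lambda^+\|$.

For $\Omega_0$ we extend the data of case (S) evenly in both variables. By uniqueness, the solution and the central path are even. The even elements of $Y$ on $\Omega_0$ are exactly the even extensions of the elements of $Y$ on $Q$. So the restrictions to $Q$ solve the problems on $Q$ with $\kappa$ and $\mu^q$ replaced by $4\kappa$ and $4\mu^q$. The assertions follow from those on $Q$, with $\kappa_0=1/(4\|\lambda^+\|)$. □

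**Remark 5.5.** A linear map takes the rhombus to the unit square and $A$ to a symmetric elliptic operator with constant coefficients. It changes $\kappa$ and $\mu^q$ only by a constant factor. For such an operator, the piecewise polynomial example can thus be posed with the domain and the barrier order $q=2$ of the experiments in [13].

## Conclusions and Outlook

The uniform bound on the multipliers in [13] yields convergence when the active sets are disjoint. In general it cannot be strengthened to convergence. For smooth data the path can accumulate at every multiplier. For piecewise polynomial data and $q\ge2$ it can oscillate as in (14), so the convergence known for finite-dimensional semialgebraic problems does not extend to PDE constraints. The oscillation also reaches the primal variable: in our example $d_\mu-d^*$ has no leading term of the form $C\mu^{a_1}|\ln\mu|^{a_2}$.

The periodic examples are special, since the exponents in (7) are matched to the corner exponent, and we make no claim about generic data. It remains open whether the dual path converges for real analytic data on an analytic domain, and whether Theorem 5.4 has a counterpart for $1\le q<2$.
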